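\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Safe}{Safe}
\DeclareMathOperator{\Mean}{Mean}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\IR}{\mathbb{R}}

\title{The Message Cost of Precision in\\ Asynchronous Byzantine Approximate Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many point-to-point messages deterministic algorithms need for approximate consensus in $\IR^d$. There are $n$ asynchronous agents, up to $f\ge1$ of them Byzantine. The correct agents must decide within distance $\varepsilon$ of each other in the convex hull of their inputs, whose diameter has a known bound $\Delta\ge2\varepsilon$. This is possible exactly when $n>(d+2)f$. At this resilience, published algorithms pay for each of the $\ell=\log_2(\Delta/\varepsilon)$ bits of precision with cubically many messages if $d\ge2$, and with quadratically many if $d=1$.

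We prove that for every fixed $d\ge2$ and all $n>(d+2)f$, the optimal number of messages is $\Theta(nf+f\ell)$. It is attained in time $O(\ell)$ with one vector per message. The same holds for $d=1$ if $n\ge(3+\delta)f$ for a fixed $\delta>0$. With constants independent of the dimension, we achieve $O(nf\log(2f)+f\ell)$ messages for all $d\ge2$. For $d=1$ and all $n>3f$, we achieve $O(nf+f^3+f\ell)$ messages, some of which are long. Hence, whenever the problem is solvable, the optimal cost per bit as $\varepsilon\to0$ is $\Theta(f)$ messages, independently of $n$ and $d$.
\end{abstract}

\section{Introduction}

In approximate consensus, each of $n$ agents starts with a vector in $\IR^d$ and has to decide on a vector. The decisions of the correct agents must be within distance $\varepsilon$ of each other and lie in the convex hull of their inputs. Unlike exact consensus, the problem has deterministic solutions in asynchronous systems with $f$ Byzantine agents. If the correct inputs have diameter at most $\Delta$, the agents have to gain $\ell=\log_2(\Delta/\varepsilon)$ bits of precision.

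Dolev et al.~\cite{DLPSW} introduced the problem for $d=1$ and solved it for $n>5f$ with $O(n^2)$ messages per bit. Abraham, Amit, and Dolev~\cite{AAD} reached the optimal resilience $n>3f$ with the witness technique, in which every agent performs a reliable broadcast in every round. This takes $\Theta(n^3)$ messages per bit. Mizrahi Erbes and Wattenhofer~\cite{MW} brought the cost back to $O(n^2)$ per bit at optimal resilience, on the line and on trees.

For $d\ge2$, Mendes et al.~\cite{MHVG} proved that the problem is solvable if and only if $n>(d+2)f$. F\"ugger and Nowak~\cite{FN} showed with their MidExtremes algorithm that $O(\ell)$ rounds suffice regardless of the dimension, and Melnyk~\cite{Mel} improved their contraction rate from $\sqrt{7/8}$ to $1/\sqrt2$. These algorithms rest on the witness technique. A message complexity of $O(n^2\ell)$ is stated in~\cite{FN}, but when the reliable broadcasts are expanded into point-to-point messages, each round costs $\Theta(n^3)$; see~\cite{MW}. Rounds with $O(n^2)$ messages are available under the stronger assumption $n>(d+4)f$~\cite{VG}.

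All of these algorithms repeat an all-to-all exchange for every bit. As for lower bounds, exact Byzantine agreement needs $\Omega(f^2)$ messages~\cite{DR}. Civit et al.~\cite{Civ} extended this to all non-trivial exact agreement problems, and named approximate agreement as a case that remains to be treated. This leaves the question of how the number of messages has to depend on the precision, and whether that dependence, like the number of rounds in~\cite{FN}, is free of the dimension.

\subsection{Contribution}

We show that the all-to-all exchanges need not be repeated. For deterministic algorithms that know $\Delta$, we prove a lower bound of $\Omega(nf+f\ell)$ messages and give three algorithms, listed in Table~\ref{tab:sum}. There are two main consequences.

\begin{itemize}
\item For every fixed $d\ge2$ and all $n>(d+2)f$, the optimal message complexity is $\Theta(nf+f\ell)$. It is attained in time $O(\ell)$ with one vector per message. In particular, $O(n^2)$ messages in total suffice for every $\varepsilon\ge2^{-n}\Delta$. The same holds for $d=1$ when $n\ge(3+\delta)f$ for a fixed $\delta>0$.
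\item For all $d\ge1$ and all $n>(d+2)f$, the optimal message complexity is $\Theta(f\ell)$, with absolute constants, once $\ell$ is large enough. It suffices that $\ell\ge n\log_2(2f)$ if $d\ge2$, and that $\ell\ge n+f^2$ if $d=1$. The latter case includes $n=3f+1$ and uses some long messages.
\end{itemize}

\begin{table}[ht]
\centering\small
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
 & assumptions & messages\\
\hline
Abraham et al.~\cite{AAD} & $d=1$, $n>3f$ & $O(n^3\ell)$\\
Mizrahi Erbes, Wattenhofer~\cite{MW} & $d=1$, $n>3f$, inputs in $[0,\Delta]$ & $O(n^2\ell)$\\
F\"ugger, Nowak~\cite{FN}; Melnyk~\cite{Mel} & $n>(d+2)f$ & $O(n^3\ell)$\\
\hline
Committees (Theorem~\ref{thm:com}) & $n>(d+2)f$, $n\ge(3+\delta)f$ & $O(dnf+d^3f\ell)$\\
Sieve (Theorem~\ref{thm:sieve}) & $n>(d+2)f$, $n\ge4f$ & $O(nf\log(2f)+f\ell)$\\
Audit (Theorem~\ref{thm:audit}) & $d=1$, $n>3f$, long messages & $O(nf+f^3+f\ell)$\\
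\hline
lower bound (Theorem~\ref{thm:lower}) & $n>(d+2)f$, any message size & $\Omega(nf+f\ell)$\\
\hline
\end{tabular}}
\caption{Point-to-point messages of deterministic asynchronous algorithms. The hidden constant of Committees depends on $\delta$. For $d\ge2$ one can always take $\delta=1$.}
\label{tab:sum}
\end{table}

We count messages, and do not bound the bit length of real numbers or the local computation. Our constants are very large. Several earlier algorithms work without a known bound $\Delta$, and the messages of~\cite{MW} contain only a few bits.

All three algorithms gain precision by averaging on an expander. This works when misbehavior is rare, and at optimal resilience it is not: a sample of the agents can contain more faults than convex validity tolerates. Each algorithm removes this obstacle in a different way, at a cost in messages that does not depend on $\ell$.

We build on several known ideas. Agreement of almost all nodes of an expander is due to Dwork et al.~\cite{DPPU} and Upfal~\cite{Upf}. Committees go back to Bracha~\cite{BraCom}. The closest use we know is by Dufay, Ghinea, and Paramonov~\cite{DGP}, for synchronous exact convex agreement with hash functions and near-optimal resilience. Minimum-diameter averaging is used for approximate agreement in~\cite{MDA}. Our audits follow the principle of dispute control~\cite{BH} and shunning~\cite{ADH}. The lower bound combines an isolation argument in the style of~\cite{DR} with valency diameters~\cite{FNS} and layered executions~\cite{MR}.

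\section{Model and Problem}

We use the Euclidean norm on $\IR^d$ and write $[n]=\{1,\dots,n\}$.

\subsection{Asynchronous Byzantine Model}

Any two of the $n$ agents are joined by a channel that identifies the sender. Up to $f\ge1$ agents are \emph{faulty} and behave arbitrarily. The others are \emph{correct}. A correct agent takes one initial step and one step for each message it receives. In a step it computes, sends finitely many messages to other agents, and possibly decides. Messages between correct agents arrive after arbitrary finite delays, in any order. Algorithms are deterministic and use no cryptography. Agents keep handling messages after they decide.

\subsection{Problem Formulation}

The agents know $n$, $f$, $d$, and numbers $0<\varepsilon\le\Delta/2$. The convex hull $K$ of the correct inputs has diameter at most $\Delta$. An algorithm \emph{solves approximate consensus} if every execution satisfies:
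\begin{itemize}
\item \emph{Termination.} Every correct agent decides.
\item \emph{$\varepsilon$-Agreement.} Any two decisions of correct agents are at distance at most $\varepsilon$.
\item \emph{Validity.} The decisions of correct agents lie in $K$.
\end{itemize}

\subsection{Performance Metrics}

The \emph{message complexity} of an algorithm is the supremum, over its executions, of the number of messages sent by correct agents, including those sent after deciding. Each recipient counts separately. A message is \emph{short} if it holds at most one vector and a label of $O(\log(n\ell))$ bits. To measure \emph{time}, we let all agents start at time $0$ and bound the delays between correct agents by $1$.

\subsection{Standard Tools}

\paragraph{Safe areas~\cite{MHVG}.}
A \emph{list} is a finite indexed family of vectors. The safe area $\Safe_g(L)$ is the intersection of the convex hulls of all lists obtained from $L$ by deleting at most $g$ entries. It is convex and can only grow when entries are added. It is contained in every convex set that contains all but $g$ entries of $L$. By Helly's theorem, it is nonempty if $L$ has more than $(d+1)g$ entries.

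\paragraph{Reliable broadcast~\cite{Bra}.}
A \emph{broadcast} has $3t+1$ participants and a set of listeners. Each participant \emph{echoes} at most one value to all participants. After $2t+1$ echoes of $x$, or $t+1$ ready messages for $x$, it sends a ready message for $x$ to all participants and listeners, unless it has already sent one. A listener \emph{delivers} $x$ after $2t+1$ ready messages for $x$. If at most $t$ participants are faulty, then:
\begin{itemize}
\item[(B1)] All correct listeners that deliver obtain the same value, and a correct participant echoed it.
\item[(B2)] If a correct listener delivers at time $\tau$, then all do by time $\tau+2$.
\item[(B3)] If all correct participants echo $x$ by time $\tau$, then all correct listeners deliver $x$ by time $\tau+2$.
\end{itemize}

\paragraph{Expanders.}
Marcus, Spielman, and Srivastava~\cite{MSS} proved that for every $m$ and every $D\ge3$ there are permutations $\pi_1,\dots,\pi_D$ of $[m]$ such that the sum of their matrices has norm at most $2\sqrt{D-1}$ on the orthogonal complement of the all-ones vector. We call such a family an \emph{expander of degree $D$}. The \emph{in-neighbors} of $v$ are $\pi_1(v),\dots,\pi_D(v)$, and $v$ is an \emph{out-neighbor} of each of them. In-neighbors are counted with multiplicity unless we say otherwise. For vectors $z_1,\dots,z_m$ with mean $\bar z$, applying the norm bound in each coordinate gives
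\begin{equation}\label{eq:mix}
\sum_{v}\Big\lVert\frac1D\sum_{i}z_{\pi_i(v)}-\bar z\Big\rVert^2\le\frac4D\sum_u\lVert z_u-\bar z\rVert^2\enspace.
\end{equation}
For the indicator of a set $X$ with $|X|\le\alpha m$, and for $\beta>\alpha$, this implies
\begin{equation}\label{eq:set}
\big|\{v: v\text{ has at least $\beta D$ in-neighbors in }X\}\big|\le\frac{4|X|}{D(\beta-\alpha)^2}\enspace.
\end{equation}
If $1/\theta$ is an integer that is at least $216$, a \emph{$\theta$-graph} is an expander of degree $D=200/\theta^2$. We then write $b=\theta D$, so that $b\ge43200$.

\section{Algorithms}

In each algorithm, the first $m$ agents act as \emph{servers}. Messages are labeled with the step to which they belong. Agents ignore malformed messages and use only the first message with a given sender and label. Free choices are made by a fixed rule, and messages to oneself are handled locally.

\subsection{Fixed Dimension: Committees}

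Let $n>(d+2)f$ and $n\ge(3+\delta)f$, where $0<\delta\le1$. Set $m=\min\{n,(d+3)f\}$. Let $k=3t+1$ be the least integer of this form with $k\ge10^6/\delta^2$, and take an expander $\sigma_1,\dots,\sigma_k$ on $[m]$. For each $v\in[m]$, \emph{committee} $v$ consists of $k$ \emph{seats}, run by the servers $\sigma_1(v),\dots,\sigma_k(v)$. A seat is correct if its server is. The committees are connected by a $\theta$-graph $\pi_1,\dots,\pi_D$ with $\theta=1/(108(d+1))$.

The update rule maps $a_1,\dots,a_D\in\IR^d$ to a point $\Mean(a_1,\dots,a_D)$ with the following property. For every $F\subseteq[D]$ with $|F|\le3b$ there is a probability vector $\lambda$ such that
\begin{equation}\label{eq:mean}
\Mean(a_1,\dots,a_D)=\sum_i\lambda_ia_i,\qquad \lambda_i=0\text{ for }i\in F,\qquad \lambda_i\le\frac{36}{35D}\text{ for all }i\enspace.
\end{equation}
Lemma~\ref{lem:mean} shows that such a point exists.

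Algorithm~\ref{alg:com} has rounds $0,\dots,T$, where $T=\lceil\log_{4/3}(2\Delta/\varepsilon)\rceil$. Each seat owns one broadcast per round, whose participants are the seats of its committee. The listeners are the seats of the out-neighbor committees, except in round $T$, where they are all agents.

\begin{algorithm}[ht]
\caption{Committees}\label{alg:com}
\smallskip
\textbf{Round $0$.}
\begin{enumerate}
\item Every server sends its input to all servers. Every seat relays each such input, as it arrives, to all seats of its committee. Each seat thus holds $k$ growing lists.
\item Seat $s$ waits until some point $y$ lies in $\Safe_f(L)$ for $2t+1$ of its lists $L$. It proposes $y$ to its committee.
\item A seat echoes $y$ in the broadcast of $s$ once $y$ lies in $\Safe_f(L)$ for $t+1$ of its own lists $L$.
\end{enumerate}
\textbf{Round $r=1,\dots,T$.} For a given seat, a \emph{digest} of committee $u$ is a mean of round-$(r-1)$ values that it has delivered from $2t+1$ distinct seats of $u$.
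\begin{enumerate}\setcounter{enumi}{3}
\item Seat $s$ of committee $v$ waits until it has digests of $D-b$ in-neighbors of $v$. For each distinct in-neighbor $u$, it proposes a vector $a_u$ to its committee in a separate message. This is a digest of $u$ if it has one, and $0$ otherwise.
\item A seat that has the whole proposal waits until $a_u$ is one of its own digests of $u$ for $D-2b$ in-neighbors $u$. It then echoes $\Mean(a_{\pi_1(v)},\dots,a_{\pi_D(v)})$ in the broadcast of $s$.
\end{enumerate}
\textbf{Decision.} Let $g=\lfloor\theta m/2\rfloor$. Each agent waits for a list $L$ of delivered round-$T$ values, one from each of $m-g$ committees, and decides a point of $\Safe_g(L)$.
\smallskip
\end{algorithm}

Round $0$ is what preserves optimal resilience. Every seat reads all inputs, so the count needed for Helly's theorem is never sampled. A committee only needs fewer than a third of its seats to be faulty, and this weaker condition survives sampling.

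\begin{thm}\label{thm:com}
Let $n>(d+2)f$ and $n\ge(3+\delta)f$ with $0<\delta\le1$. The Committees algorithm solves approximate consensus in time $O(\ell)$ with $O(dnf+d^3f\ell)$ short messages. It also never sends more than $O(n^2\ell)$ messages. The constants depend only on $\delta$.
\end{thm}

\subsection{Arbitrary Dimension: Sieve}

The remaining two algorithms use a $\theta$-graph on the servers with $\theta=1/216$, so that $D$ and $b$ are absolute constants. They run $T=\lceil\log_{10/9}(6\Delta/\varepsilon)\rceil$ rounds. Given $3D/5$ vectors, the rule $\Avg$ discards $b$ of them so that the rest has minimum diameter, and returns the mean of the rest.

In \emph{sparse averaging}, server $v$ starts with a value $x_v(0)$. In round $r=1,\dots,T$, it sends $x_v(r-1)$ to its out-neighbors and waits until it has \emph{accepted} this round's values from $3D/5$ in-neighbors. It applies $\Avg$ to $3D/5$ such values to obtain $x_v(r)$. Each algorithm has its own condition for accepting a value. A value that does not yet meet the condition is kept and may be accepted later.

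A constant number of in-neighbors is too small to enforce validity geometrically in high dimension. Algorithm~\ref{alg:sieve} therefore first gives almost all servers the same eventual list of inputs, against which they can test any vector. It assumes $n\ge6912f$ and uses $m=2^H$ servers, where $3456f\le m<6912f$.

\begin{algorithm}[ht]
\caption{Sieve}\label{alg:sieve}
\begin{enumerate}
\item \textbf{Voting.} Every agent $j$ sends its input to all servers. For each $j$ and each level $h=0,\dots,2H$, a server votes at most once, and sends its vote to its out-neighbors. It votes for $x$
\begin{itemize}
\item at level $0$ if it receives $x$ from $j$;
\item at level $h\ge1$ if it has level-$(h-1)$ votes for $x$ from $D-b$ in-neighbors;
\item at level $H$ also if it has level-$H$ votes for $x$ from $b+1$ in-neighbors.
\end{itemize}
When server $v$ votes for $x$ at level $2H$, it records $x$ as entry $j$ of its list $L_v$.
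\item \textbf{Averaging.} Server $v$ picks $x_v(0)\in\Safe_f(L_v)$ as soon as possible. It runs sparse averaging, accepting values once they lie in $\Safe_f(L_v)$, and sends $x_v(T)$ to all agents.
\item \textbf{Selection.} Each agent waits for values from $m/2$ servers that form a set of diameter at most $\varepsilon/3$. These are its \emph{candidates}. While it has $q\ge2$ candidates, it runs the following stage. It splits the servers into $q$ equal groups and sends one candidate to each group. Server $v$ confirms a candidate once it lies in $\Safe_f(L_v)$. The agent keeps the first $q/2$ candidates that are confirmed by more than half of their group. When one candidate remains, the agent decides it.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:sieve}
Let $n>(d+2)f$ and $n\ge4f$. Approximate consensus can be solved with $O(nf\log(2f)+f\ell)$ short messages in time $O\big((\ell+\log(2f))\log(2f)\big)$. The constants are absolute.
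\end{thm}

\subsection{The Line at Optimal Resilience: Audit}

For $d=1$ and $n=3f+1$, many committees can have a third or more of their seats faulty. Algorithm~\ref{alg:audit} instead repeats sparse averaging in $E=8D/\theta$ \emph{epochs}. After each epoch, the servers publish what they did, and an edge is used again only if the accounts of its two ends agree. Spoiling an epoch costs the adversary a constant fraction of all edges, so some epoch succeeds.

There are $m=3f+1$ servers. To \emph{publish} a message, a server sends it to all servers, which echo it in a broadcast with all servers as participants and listeners. An \emph{edge} is a pair $(v,i)\in[m]\times[D]$. It leads from $\pi_i(v)$ to $v$. A \emph{report} of $v$ lists values $x_v(0),\dots,x_v(r_v)$ for some $r_v\le T$. For each round $1\le r\le r_v$, it also lists $3D/5$ edges into $v$ and the value used on each. It is \emph{complete} if $r_v=T$.

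From the publications it has delivered so far, a server computes the following. The interval $I_0$ is $\Safe_f$ of the list of published inputs, and every edge is \emph{$1$-open}. For $e=1,\dots,E$:
\begin{itemize}
\item A report for epoch $e$ is \emph{sound} if all its values lie in $I_{e-1}$, all edges it uses are $e$-open, and each $x_v(r)$ with $r\ge1$ is $\Avg$ of the values used in round $r$.
\item An $e$-open edge from $u$ to $v$ is \emph{$(e+1)$-open} if $u$ and $v$ have sound reports for epoch $e$ and, for every round $r$ in which the report of $v$ uses the edge, the value used appears as $x_u(r-1)$ in the report of $u$.
\item $I_e$ is the convex hull of all medians of the final values of $\lceil m/2\rceil$ sound complete reports for epoch $e$.
\end{itemize}
We have $I_e\subseteq I_{e-1}$. By induction on $e$, further deliveries can only add sound reports, open edges, and points of $I_e$.

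\begin{algorithm}[ht]
\caption{Audit}\label{alg:audit}
\begin{enumerate}
\item Every server publishes its input.
\item For $e=1,\dots,E$, server $v$ waits until it can pick $x_v(0)\in I_{e-1}$ and then runs sparse averaging. It accepts a value on an edge once the value lies in $I_{e-1}$ and the edge is $e$-open. As soon as it has computed $x_v(T)$ or finds $I_e\ne\emptyset$, it leaves the epoch and publishes its report.
\item Every server waits for a point of $I_E$ and sends it to all agents. Each agent decides the median of the first $2f+1$ such points it receives.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:audit}
Let $d=1$ and $n>3f$. The Audit algorithm solves approximate consensus with $O(nf+f^3+f\ell)$ messages. Of these, $O(f^3)$ contain $O(\ell)$ numbers each, and the others are short.
\end{thm}

\section{Performance Bounds}

We first prove two lemmas on expanders, then analyze the three algorithms, and end with the lower bound.

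\subsection{Contraction on Expanders}

Our invariant is that all values of a round lie in a small ball, except those of a small set of vertices. This set changes from round to round, but its size stays bounded.

\begin{lem}\label{lem:exc}
Every $\theta$-graph on $[m]$ has the following properties.
\begin{itemize}
\item[(a)] Every set $X_0$ with $|X_0|\le\theta m/16$ is contained in a set $B$ with $|B|\le\theta m/8$ such that each $v\notin B$ has at most $b$ in-neighbors in $B$.
\item[(b)] Let $|B|\le\theta m/8$ and $|X|\le\theta m/2$. Let $z_1,\dots,z_m$ lie in a ball of radius $R>0$ and have mean $\bar z$. Then there is a set $X'\supseteq B$ with $|X'|\le\theta m/2$ such that each $v\notin X'$ has at most $b$ in-neighbors in $X$ and satisfies $\lVert\frac1D\sum_iz_{\pi_i(v)}-\bar z\rVert\le R/36$.
\end{itemize}
\end{lem}
\begin{proof}
Let $N(X)$ be the set of vertices with more than $b$ in-neighbors in $X$. By~\eqref{eq:set} with $\alpha=\theta/2$ and $\beta=\theta$, we have $|N(X)|\le0.08|X|$ whenever $|X|\le\theta m/2$.

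For (a), set $X_{j+1}=X_0\cup N(X_j)$. These sets increase, and by induction each has size at most $\theta m/8$. Let $B$ be their union.

For (b), we have $\sum_u\lVert z_u-\bar z\rVert^2\le mR^2$. By~\eqref{eq:mix}, at most $4\cdot36^2m/D\le0.12\,\theta m$ vertices violate the distance bound. Let $X'$ consist of these vertices, $B$, and $N(X)$. Its size is at most $(0.12+0.125+0.04)\theta m$.
\end{proof}

We will also use the following elementary fact:
\begin{equation}\label{eq:sub}
\parbox{0.82\textwidth}{If finitely many points lie in a ball of radius $R$, then the mean of a fraction $p$ of them is within $2(1-p)R$ of the mean of all of them.}
\end{equation}
Indeed, if the first mean is $a$, then the second is $pa+(1-p)a'$ for some $a'$ in the ball.

\begin{lem}\label{lem:avg}
Consider a $\theta$-graph with $\theta=1/216$ and a set $B$ with $|B|\le\theta m/8$. Let vectors $x_v(r)$ be defined for some pairs $(v,r)$ with $v\notin B$, and assume the following.
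\begin{itemize}
\item All defined $x_v(0)$ lie in $K$.
\item Each defined $x_v(r+1)$ is $\Avg$ of $3D/5$ vectors $a_i$ with distinct indices $i\in[D]$. Whenever $\pi_i(v)\notin B$, the vector $x_{\pi_i(v)}(r)$ is defined and equals $a_i$.
\end{itemize}
Then for each $r$ there are a set $X\supseteq B$ with $|X|\le\theta m/2$ and a ball of radius $(9/10)^r\Delta$ that contains all defined $x_v(r)$ with $v\notin X$.
\end{lem}
\begin{proof}
For $r=0$ take $X=B$. Assume the claim for $r$, with a set $X$ and a ball of center $c$ and radius $R$. Let $z_u=x_u(r)$ if $u\notin X$ and this vector is defined, and let $z_u=c$ otherwise. Take $X'$ from Lemma~\ref{lem:exc}(b), and let $x_v(r+1)$ be defined with $v\notin X'$.

All but at most $b$ of the vectors $a_i$ have $\pi_i(v)\notin X$. These equal $z_{\pi_i(v)}$ and lie in the ball. Let $J$ be the set of indices that $\Avg$ keeps, so $|J|=(3/5-\theta)D\ge D/2$. The kept vectors have diameter at most $2R$, and one of them lies in the ball. Hence all of them are within $3R$ of $c$.

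It follows that $x_v(r+1)$ is within $3Rb/|J|\le6\theta R$ of the mean of the $z_{\pi_i(v)}$ over $i\in J$. Together with~\eqref{eq:sub} and the choice of $X'$, this gives
\[
\lVert x_v(r+1)-\bar z\rVert\le\Big(6\theta+\frac45+2\theta+\frac1{36}\Big)R\le\frac9{10}R\enspace.\qedhere
\]
\end{proof}

\subsection{Bounds for Committees}

\begin{lem}\label{lem:mean}
For $\theta=1/(108(d+1))$ and all $a_1,\dots,a_D\in\IR^d$, there is a point that satisfies~\eqref{eq:mean} for every $F$ with $|F|\le3b$.
\end{lem}
\begin{proof}
For each $F$, the points that have a representation as in~\eqref{eq:mean} form a convex set $C_F$. Any $d+1$ of the sets $F$ together contain at most $3b(d+1)=D/36$ indices. The mean of the remaining $a_i$ lies in all the corresponding sets $C_F$. Helly's theorem gives a point common to all $C_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:com}]
Fix an execution. The faulty servers are at most a fraction $1/(3+\delta)\le1/3-\delta/12$ of all servers. By~\eqref{eq:set}, the number of committees with more than $t$ faulty seats is at most
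\[
\frac{576f}{\delta^2k}\le\frac f{1728}\le\frac{\theta m}{16}\enspace.
\]
Apply Lemma~\ref{lem:exc}(a) to these committees to obtain $B$. Properties (B1)--(B3) hold in all committees outside $B$. For a seat $s$ of such a committee, correct or not, let $x_s(r)$ be the value that correct listeners deliver in its round-$r$ broadcast, if there is one.

\emph{Termination and time.} We show that by time $4r+5$, all correct listeners have delivered the round-$r$ value of every correct seat $s$ in a committee $v\notin B$.

Let $r=0$. By time $2$, each list relayed to $s$ by a correct seat contains the inputs of all correct servers. There are at least $m-f>(d+1)f$ such inputs, so these lists have a common safe point. Thus $s$ proposes some $y$ by time $2$. At least $t+1$ of the lists on which it relied come from correct seats, and their entries reach all correct seats of $v$ by time $3$. These seats therefore echo $y$ by time $3$, and (B3) applies.

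Suppose that the claim holds for round $r-1$ at time $\tau$. At least $D-b$ in-neighbors of $v$ are outside $B$, and each has $2t+1$ correct seats. Hence $s$ makes its proposal by time $\tau$. At least $D-2b$ of the in-neighbors for which it proposes a digest are outside $B$. By (B2), all correct seats of $v$ have these digests by time $\tau+2$. They then echo the same value, which is delivered by time $\tau+4$.

Since $|B|\le g$ and $m-g>(d+1)g$, every correct agent decides by time $4T+5$.

\emph{All $x_s(r)$ lie in $K$.} By (B1), a correct seat echoed $x_s(r)$. For $r=0$, this value is safe for $t+1$ lists, one of which was relayed by a correct seat. All but $f$ entries of that list are correct inputs, so $x_s(0)\in K$.

For $r\ge1$, let $F$ consist of the at most $2b$ indices whose vectors the echoing seat did not recognize as digests, and the at most $b$ indices of in-neighbors in $B$. By~\eqref{eq:mean}, $x_s(r)$ is a convex combination of digests of committees outside $B$. These lie in $K$ by induction.

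\emph{Contraction.} We claim that for each $r$ there are a set $X\supseteq B$ with $|X|\le\theta m/2$ and a ball of radius $(3/4)^r\Delta$ that contains all round-$r$ values of committees outside $X$. For $r=0$ take $X=B$.

Assume the claim for $r$, with center $c$ and radius $R$. For $u\notin X$, let $z_u$ be the mean of $x_s(r)$ over the $k$ seats of $u$, with undefined values replaced by $c$. For $u\in X$, let $z_u=c$. By~\eqref{eq:sub}, every digest that a correct seat has of a committee $u\notin X$ is within $2Rt/k\le2R/3$ of $z_u$.

Take $X'$ from Lemma~\ref{lem:exc}(b), and consider a value $x_s(r+1)$ of a committee $v\notin X'$. Apply~\eqref{eq:mean} with $F$ as above, but with $X$ in place of $B$. The upper bound on $\lambda_i$ gives $\lambda_i-1/D\le\lambda_i/36$, and hence $\sum_i|\lambda_i-1/D|\le1/18$. Therefore
\begin{align*}
\lVert x_s(r+1)-\bar z\rVert
&\le\sum_i\lambda_i\lVert a_{\pi_i(v)}-z_{\pi_i(v)}\rVert
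+\Big\lVert\sum_i\Big(\lambda_i-\frac1D\Big)(z_{\pi_i(v)}-c)\Big\rVert
+\frac R{36}\\
&\le\Big(\frac23+\frac1{18}+\frac1{36}\Big)R=\frac34R\enspace.
\end{align*}
This proves the claim.

In round $T$ the ball has diameter at most $\varepsilon$. All but $g$ entries of a correct agent's final list lie in the intersection of this ball with $K$, and hence so does its decision. This gives $\varepsilon$-agreement and validity.

\emph{Messages.} Step 1 takes $O(k^2m^2)$ messages. A correct seat sends at most one echo and one ready message per broadcast and recipient, whatever the number of faults in its committee. So each round takes $O(k^3m\min\{D,m\})$ messages, and the ready messages of round $T$ add $O(k^2mn)$. The total is $O(mn+m\min\{D,m\}\ell)$. Both bounds follow from $m\le n$, $m=O(df)$, and $D=O(d^2)$.
\end{proof}

\subsection{Bounds for Sieve}

Fix an execution of Algorithm~\ref{alg:sieve}. Since $f\le\theta m/16$, Lemma~\ref{lem:exc}(a) gives a set $B$ that contains the faulty servers. Let $U=[m]\setminus B$. The voting acts as a reliable broadcast for the servers in $U$.

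\begin{lem}\label{lem:vote}
For each agent $j$, all servers in $U$ that record an entry $j$ record the same vector. If one does so at time $\tau$, then all do by time $\tau+2H$. If $j$ is correct, then all record its input by time $2H+1$.
\end{lem}
\begin{proof}
By~\eqref{eq:set} with $\alpha=1/2$ and $\beta=1-2\theta$:
\begin{equation}\label{eq:half}
\text{if $|S|\le m/2$, then at most $|S|/2$ servers have $D-2b$ or more in-neighbors in $S$.}
\end{equation}
A server in $U$ that votes by the second rule has at least $D-2b$ in-neighbors in $U$ with the same vote at the previous level. Suppose that a server in $U$ votes for $x$ at level $H$ by this rule. Then more than $m/2$ servers in $U$ voted for $x$ at level $0$, since otherwise $H$ applications of~\eqref{eq:half} would leave fewer than one such server. This determines $x$ uniquely. Every other vote in $U$ at level $H$ or above repeats an earlier vote in $U$ at level $H$ or above. This proves the first claim.

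If a server in $U$ votes at level $2H$ at time $\tau$, the same argument shows that more than $m/2$ servers in $U$ have voted at level $H$ by then. Let $Y_i$ be the set of servers in $U$ that have not voted at level $H$ by time $\tau+i$. By the third rule, a server in $Y_{i+1}$ has at most $b$ in-neighbors in $U\setminus Y_i$, and thus at least $D-2b$ in $Y_i$. Since $|Y_0|<m/2$, \eqref{eq:half} gives $Y_H=\emptyset$. Every server in $U$ has $D-b$ in-neighbors in $U$, so all of $U$ then advances by at least one level per time unit.

If $j$ is correct, all of $U$ votes for its input at level $0$ by time $1$. No other vector receives a vote in $U$, and again all of $U$ advances by at least one level per time unit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
If $n<6912f$, then $d<6912$, and Theorem~\ref{thm:com} with $\delta=1$ gives the result. Otherwise we use Algorithm~\ref{alg:sieve}.

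Let $S(\tau)$ be $\Safe_f$ of the list of all entries recorded in $U$ by time $\tau$. By Lemma~\ref{lem:vote}, we have $S(\tau)\subseteq K$. Moreover, the safe area of each $v\in U$ is contained in $S(\tau)$ at time $\tau$, and contains $S(\tau)$ at time $\tau+2H$.

Since $n-f>(d+1)f$, every $v\in U$ picks $x_v(0)$ by time $2H+1$. Each of its values lies in its current safe area, by convexity. Its out-neighbors in $U$ can therefore accept the value within $2H$ time units of its computation. Hence all of $U$ completes the $T$ rounds in time $O(HT)$.

By Lemma~\ref{lem:avg}, the final values of the servers outside a set $X\supseteq B$ of size at most $\theta m/2$ lie in a ball of diameter at most $\varepsilon/3$. Thus every correct agent obtains $m/2$ candidates, and at least one of them lies in this ball. Any two candidates of correct agents are then at distance at most $\varepsilon$.

We claim that whenever a correct agent forms a new set of candidates, at some time $\tau$, at least three quarters of them lie in $S(\tau)$. This holds initially because $|B|\le m/8$. In a stage with $q$ candidates, call a group \emph{spoiled} if at least half of its servers are in $B$. At most $2q|B|/m\le q/8$ groups are spoiled.

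A candidate in $S(\tau)$ whose group is not spoiled obtains its majority within $2H+2$ time units. There are at least $3q/4-q/8\ge q/2$ such candidates, so the stage ends at some time $\tau'\le\tau+2H+2$. A kept candidate whose group is not spoiled was confirmed by a server in $U$, and so lies in $S(\tau')$. Thus at most $q/8$ of the $q/2$ kept candidates lie outside $S(\tau')$, which proves the claim. In particular, the last candidate lies in $K$. The total time is $O(HT+H^2)$.

Voting takes $O(nmH)$ messages and averaging takes $O(mT+mn)$. Selection takes $O(nmH)$, since a server answers each agent at most once in each of the $H-1$ stages. As $m=O(f)$, the bound follows.
\end{proof}

\subsection{Bounds for Audit}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
There are at most $(E+1)m$ publications, and by (B1) and (B2) all correct servers eventually deliver the same ones. We evaluate soundness, openness, and the intervals $I_e$ on this final set of publications. Then $I_0\subseteq K$, and all reports of correct servers are sound.

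\emph{Termination.} We show by induction on $e$ that $I_{e-1}\ne\emptyset$, that all correct servers leave all epochs before $e$, and that all edges between correct servers are $e$-open. For $e=1$ this holds because at least $2f+1$ inputs are published.

Assume it for $e$, and suppose that $I_e=\emptyset$. Then all correct servers enter epoch $e$, and none leaves early. Let $Y_r$ be the set of servers that are faulty or never compute $x_v(r)$ in this epoch. These sets increase with $r$, and $|Y_0|\le m/3$. A correct server in $Y_{r+1}$ waits forever in some round, so it has more than $2D/5$ in-neighbors in $Y_r$. If $|Y_r|\le0.35m$, then~\eqref{eq:set} gives
\[
|Y_{r+1}|\le\frac m3+\frac{4\cdot0.35m}{0.05^2D}\le0.35m\enspace.
\]
Hence at least $0.65m$ correct servers publish complete reports, which contradicts $I_e=\emptyset$.

So $I_e\ne\emptyset$, and all correct servers leave epoch $e$ and publish reports. Every value that a correct server sent in the epoch appears in its report. The edges between correct servers are therefore $(e+1)$-open, which completes the induction. In the end, at least $2f+1$ correct servers send a point of $I_E$. Every correct agent decides, and its median lies in $I_E\subseteq K$.

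\emph{Agreement.} There are $mD$ edges, and the sets of $e$-open edges decrease with $e$. Hence there is an epoch $e\le E$ such that at most $mD/E=\theta m/8$ edges are $e$-open but not $(e+1)$-open. Let $B$ be the set of servers into which these edges lead. For every $v\notin B$ that has a sound report for epoch $e$, correct or not, define the values $x_v(r)$ by this report.

Every edge used in such a report is $e$-open by soundness, and so is $(e+1)$-open. Therefore the value used on it in round $r$ is the value $x_u(r-1)$ in the sound report of its other end $u$. Lemma~\ref{lem:avg} thus applies. It shows that the final values of all but $\theta m/2<m/4$ sound complete reports lie in an interval of length at most $\varepsilon$. This interval contains every median of $\lceil m/2\rceil$ such values. Hence it contains $I_e$, and so $I_E$.

\emph{Messages.} Each of the $O(m)$ publications takes $O(m^2)$ messages, and a report holds $O(T)$ numbers. Sparse averaging takes at most $ETmD=O(f\ell)$ messages, and the last step takes at most $mn$.
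\end{proof}

\subsection{The Lower Bound}

For the term $f\ell$, we construct an execution in which the set of decisions that are still reachable shrinks by only a constant factor for every $f$ messages.

\begin{thm}\label{thm:lower}
Let $d\ge1$ and $n>(d+2)f$. Every deterministic algorithm for approximate consensus has message complexity at least $\max\{n(f+1),\,f\ell/12\}$. This holds for messages of any size, and even if messages are counted only in executions without faults.
\end{thm}
\begin{proof}
We use two input vectors at distance $\Delta$ and identify the segment between them with $[0,\Delta]$. Let $M$ be the supremum of the number of messages in fault-free executions with such inputs. We may assume that $M$ is finite.

\emph{The first bound.} Take a fault-free execution in which all inputs are $0$. Suppose that some agent $p$ receives messages only from a set $A$ of at most $f$ agents. We build a second execution in which $p$ has input $0$, all others have input $\Delta$, and the agents in $A$ are faulty. They replay the first execution to $p$ until $p$ decides $0$, while all other messages to $p$ are delayed.

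All messages from $p$ are delayed as well. Towards everybody else, the agents in $A$ behave like correct agents with input $\Delta$ that never hear from $p$. The remaining agents cannot distinguish this from an execution in which only $p$ is faulty. So one of them decides $\Delta$, after which we release the delayed messages. This violates $\varepsilon$-agreement. Hence $M\ge n(f+1)$.

\emph{Layers.} Let $g=\lceil f/2\rceil$. A \emph{configuration} consists of the agents' states and the set $P$ of pending messages, after a finite fault-free execution in which all agents have taken their initial step. A set of agents \emph{covers} a set of messages if it contains the sender or the recipient of each of them.

A \emph{layer} at configuration $C$ is a set $Q\subseteq P$ such that $P\setminus Q$ is covered by at most $g$ agents. Delivering $Q$ leads to a configuration $CQ$; each agent receives its messages ordered by sender and then by sequence number. Let $Y(C)\subseteq[0,\Delta]$ be the set of values decided in configurations reachable from $C$ by layers. Then $Y(C)$ is the union of the finitely many sets $Y(CQ)$. We need two observations.

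\begin{itemize}
\item[(i)] Let $|G|\le g$. If $C$ and $C'$ agree on the states of the agents outside $G$ and on the pending messages between these agents, then $Y(C)\cap Y(C')\ne\emptyset$. To see this, repeatedly apply the layer of all pending messages between agents outside $G$. To these agents, this is an execution in which $G$ is faulty and never sent its undelivered messages. So they decide, and they decide the same values from $C$ and from $C'$.
\item[(ii)] If at most $f$ agents cover all pending messages of $C$, then $\diam Y(C)\le2\varepsilon$. Indeed, if the covering agents are faulty, no other agent need ever receive another message. So the other agents have already decided in $C$, and every value in $Y(C)$ is within $\varepsilon$ of their decisions.
\end{itemize}

\emph{One step.} We claim that every configuration $C$ has a layer $Q$ with
\begin{equation}\label{eq:step}
\diam Y(CQ)\ge2^{-3-|Q|/g}\diam Y(C)\enspace.
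\end{equation}
Choose a layer $Q_0$ with $\inf Y(CQ_0)=\inf Y(C)$. As long as $Q_j\ne P$, form $Q_{j+1}$ by choosing $g$ recipients of messages in $P\setminus Q_j$, or all of them if there are fewer, and adding all their pending messages. Every $Q_j$ is a layer, and $|Q_j|\ge(j-1)g$. By (i), consecutive sets $Y(CQ_j)$ intersect.

Build a second chain $Q'_0,Q'_1,\dots$ in the same way from a layer that realizes $\sup Y(C)$. Both chains end in $P$, so
\[
\diam Y(C)\le\sum_j\diam Y(CQ_j)+\sum_j\diam Y(CQ'_j)\enspace.
\]
Since $\sum_{j\ge0}2^{-j-2}=1/2$, some term with index $j$ is at least $2^{-j-2}\diam Y(C)$. Its layer $Q$ satisfies $j\le1+|Q|/g$, which proves~\eqref{eq:step}.

\emph{The second bound.} Change the inputs from all $0$ to all $\Delta$, one agent at a time. By (i), the sets $Y$ of consecutive initial configurations intersect. By validity, the first is $\{0\}$ and the last is $\{\Delta\}$. Hence some initial configuration $C_0$ has $\diam Y(C_0)\ge\Delta/n$. Apply~\eqref{eq:step} repeatedly to obtain $C_1,C_2,\dots$

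If $i\ge1$ and $\diam Y(C_i)>2\varepsilon$, then at least $g$ messages were sent during the $i$th layer. Otherwise the pending messages of $C_i$ would be covered by $2g-1\le f$ agents, contrary to (ii). So there is a first index $s$ with $\diam Y(C_s)\le2\varepsilon$, and $s\le1+M/g$. The layers deliver at most $M$ messages in total, and thus
\[
2\varepsilon\ge2^{-3s-M/g}\,\frac\Delta n\ge2^{-3-4M/g}\,\frac\Delta n\enspace.
\]
This gives $g\ell\le4M+g\log_2(16n)$. As $n\ge4$, the first bound yields $g\log_2(16n)\le2nf\le2M$. Hence $f\ell\le2g\ell\le12M$.
\end{proof}

\section{Conclusion}

For deterministic asynchronous approximate consensus with a known diameter bound, we determined the message complexity in every fixed dimension $d\ge2$. It is $\Theta(nf+f\log(\Delta/\varepsilon))$ over the whole solvable range $n>(d+2)f$, and it is attained within the $O(\log(\Delta/\varepsilon))$ time bound of F\"ugger and Nowak. In every dimension, including $d=1$, the cost per bit of precision as $\varepsilon\to0$ is $\Theta(f)$ messages with absolute constants.

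Two gaps remain, both in the term that does not depend on the precision. When the dimension grows, Theorem~\ref{thm:sieve} exceeds the lower bound $nf$ by a factor $\log(2f)$. For $d=1$ and $n=3f+1$, Theorem~\ref{thm:audit} has $f^3$ where the lower bound has $f^2$. In the latter case we also do not know whether $O(f)$ messages per bit can be achieved with short messages alone.

\end{document}
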